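# A Note on the Optimal USSOR Parameters for Rank Deficient Least Squares Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhang determined the optimal parameters of the unsymmetric successive overrelaxation (USSOR) method for a rank deficient least squares problem with matrix $B\neq0$. Their Schur complement approximation $Q$ is symmetric positive semi-definite with $\mathcal N(Q)\subseteq\mathcal N(B)$. Under the same assumptions, we give a self-contained proof consisting of one block determinant and one use of the triangle inequality. The proof also removes their restriction $\omega_1<1$: their parameters are the unique minimizer of the pseudo-spectral radius among all real pairs for which the method is defined.

*2020 Mathematics Subject Classification.* 65F10, 65F20, 15A09.

*Keywords.* USSOR method, optimal parameters, rank deficient least squares, semi-convergence.

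## 1. Introduction

Let $B\in\mathbb R^{m\times n}$ have rank $r$, where $1\le r<n\le m$, and let $q\in\mathbb R^m$. We are concerned with the problem

$$\min_{y\in\mathbb R^n}\|q-By\|_2. \tag{1}$$

With the residual $x=q-By$ as a second unknown, the normal equations of (1) become the singular but consistent system

$$\mathcal AX\equiv\begin{pmatrix}I_m&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}q\\0\end{pmatrix}\equiv b. \tag{2}$$

Relaxation methods for (1) go back to Miller and Neumann [8]. For augmented systems, optimal parameters were found by Bai, Parlett and Wang [2] for the generalized SOR method, by Chao, Zhang and Lu [3] for its symmetric version, and by Louka and Missirlis [7] for further variants. Fan, Zhu and Zheng [4] studied the semi-convergence of USSOR for singular saddle point problems, and Song and Song [10] applied USSOR to (1).

Xu and Zhang [11, Theorem 3.7] obtained the optimal USSOR parameters for (2) within a region where $\omega_1<1$. Theirs is the only proof of this theorem that we know. It solves a quadratic equation for the eigenvalues, separates cases by the signs of its discriminant and middle coefficient, changes variables, and computes partial derivatives. The final minimization is referred to [3].

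The proof below avoids these steps. A block determinant splits the relevant part of the characteristic polynomial into quadratics. Their values at $\lambda=1$ are proportional to the nonzero eigenvalues of $Q^\dagger B^TB$, and this already forces the optimal parameters.

Both ingredients have precedents. The quadratics are those of [11, Lemma 3.4]. After renaming the parameters, they are also those of the second-order Richardson, or heavy-ball, method, whose optimal tuning is classical [5, 9]. The idea of bounding the roots of a monic polynomial through its value at $1$, together with the case of equality, is taken from Arjevani, Shalev-Shwartz and Shamir [1, Lemmas 6 and 15], who used it for lower bounds in convex optimization. Our contribution is the resulting short proof for USSOR and the global optimality and uniqueness that come with it. No result of these papers is assumed.

Section 2 defines the method, Section 3 contains the proof, and Section 4 gives two examples computed exactly.

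## 2. The USSOR method

We write $\mathcal N(\cdot)$, $\mathcal R(\cdot)$ and $(\cdot)^\dagger$ for the null space, the range and the Moore–Penrose inverse. Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and $\mathcal N(Q)\subseteq\mathcal N(B)$, or equivalently $\mathcal R(B^T)\subseteq\mathcal R(Q)$.

Put $\tau=\omega_1+\omega_2-\omega_1\omega_2$. A real pair $(\omega_1,\omega_2)$ is called *admissible* if $\omega_2\ne1$ and $\tau\neq0$. For such a pair, the USSOR iteration of [11] is

$$X_{k+1}=HX_k+M^\dagger b,\qquad H=H(\omega_1,\omega_2)=I-M^\dagger\mathcal A, \tag{3}$$

where

$$M=\frac1\tau\begin{pmatrix}I_m&\omega_2B\\-\omega_1B^T&(1-\omega_2)Q-\omega_1\omega_2B^TB\end{pmatrix}=\frac1\tau LDU,$$

$$L=\begin{pmatrix}I_m&0\\-\omega_1B^T&I_n\end{pmatrix},\quad D=\begin{pmatrix}I_m&0\\0&(1-\omega_2)Q\end{pmatrix},\quad U=\begin{pmatrix}I_m&\omega_2B\\0&I_n\end{pmatrix}.$$

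The factors can be inverted one at a time:

$$M^\dagger=\tau\,U^{-1}D^\dagger L^{-1}. \tag{4}$$

Indeed, since $BQQ^\dagger=B$, the orthogonal projector $P=DD^\dagger=D^\dagger D$ commutes with $L$ and $U$. Hence the right side $Z$ of (4) satisfies $MZ=ZM=P$, $PM=M$ and $PZ=Z$, which give the four Penrose equations.

We shall work with the parameters

$$\beta=(1-\omega_1)(1-\omega_2)=1-\tau,\qquad \alpha=\frac{\tau^2}{1-\omega_2}.$$

Admissible pairs correspond one-to-one to real pairs $(\alpha,\beta)$ with $\alpha\ne0$ and $\beta\neq1$, the inverse map being

$$1-\omega_2=\frac{(1-\beta)^2}{\alpha},\qquad 1-\omega_1=\frac{\beta}{1-\omega_2}. \tag{5}$$

## 3. Optimal parameters of the USSOR method

The convergence factor of (3) is the pseudo-spectral radius

$$\nu(H)=\max\{|\lambda|:\lambda\text{ is an eigenvalue of }H,\ \lambda\ne1\}.$$

The iteration is *semi-convergent* if it converges to a solution of (2) from every starting vector.

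Let $S=Q^\dagger B^TB$. Its nonzero eigenvalues, with multiplicities, are those of $BQ^\dagger B^T$. The latter matrix is symmetric positive semi-definite of rank $r$, because $Q^\dagger$ is positive definite on $\mathcal R(Q)\supseteq\mathcal R(B^T)$. Thus $S$ has $n-r$ zero eigenvalues and $r$ positive ones,

$$\mu_{\min}=\mu_1\le\dots\le\mu_r=\mu_{\max}.$$

**Remark 3.1.** In [11, Remark 3.3], $\nu(H)$ is minimized over the region

$$\omega_1<1,\qquad\omega_2<1,\qquad 0<\tau<\frac{4}{1+\sqrt{1+4\mu_{\max}/(1-\omega_2)}}. \tag{6}$$

This region allows negative parameters, as do the experiments in [11]. We minimize over all admissible pairs.

A single lemma is needed.

**Lemma 3.2.** *For every admissible pair,*

$$\det(\lambda I-H)=(\lambda-1)^{n-r}(\lambda-\beta)^{m-r}\prod_{j=1}^r g_j(\lambda),\qquad g_j(\lambda)=(\lambda-1)(\lambda-\beta)+\alpha\mu_j\lambda. \tag{7}$$

*Proof.* Block multiplication gives

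$$L^{-1}\mathcal AU^{-1}=\begin{pmatrix}I_m&(1-\omega_2)B\\-(1-\omega_1)B^T&\tau B^TB\end{pmatrix}.$$

By (4), $UHU^{-1}=I-\tau D^\dagger L^{-1}\mathcal AU^{-1}$, so

$$\lambda I-UHU^{-1}=\begin{pmatrix}(\lambda-\beta)I_m&\tau(1-\omega_2)B\\[2pt]-\dfrac{\tau(1-\omega_1)}{1-\omega_2}\,Q^\dagger B^T&(\lambda-1)I_n+\alpha S\end{pmatrix}.$$

Let $\lambda\ne\beta$. Since $\tau^2(1-\omega_1)=\alpha\beta$, the Schur complement of the first block is

$$(\lambda-1)I_n+\alpha S+\frac{\alpha\beta}{\lambda-\beta}S=(\lambda-1)I_n+\frac{\alpha\lambda}{\lambda-\beta}S.$$

Its determinant is $(\lambda-1)^{n-r}\prod_{j=1}^r\bigl(g_j(\lambda)/(\lambda-\beta)\bigr)$. Multiplying by $(\lambda-\beta)^m$ gives (7) for $\lambda\neq\beta$, and hence as a polynomial identity. □

Let $\lambda_j,\lambda_j'$ be the roots of $g_j$. Evaluating $g_j$ at $1$ and at $0$, we get

$$(1-\lambda_j)(1-\lambda_j')=\alpha\mu_j\neq0,\qquad \lambda_j\lambda_j'=\beta. \tag{8}$$

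In particular, the eigenvalues of $H$ other than $1$ are exactly $\beta$ and the numbers $\lambda_j,\lambda_j'$.

**Corollary 3.3.** *If an admissible pair has $\nu(H)<1$, then (3) is semi-convergent.*

*Proof.* By (7) and (8), the eigenvalue $1$ has algebraic multiplicity $n-r$. Its eigenspace contains $\mathcal N(\mathcal A)\supseteq\{0\}\times\mathcal N(B)$, and the last space has dimension $n-r$. So the eigenvalue $1$ is semisimple with eigenspace $\mathcal N(\mathcal A)$, and $H^k$ tends to a projector onto $\mathcal N(\mathcal A)$. If $X_*$ solves (2), then $X_k=X_*+H^k(X_0-X_*)$ tends to a point of $X_*+\mathcal N(\mathcal A)$. □

**Theorem 3.4.** *Let $Q$ be symmetric positive semi-definite with $\mathcal N(Q)\subseteq\mathcal N(B)$. Over all admissible pairs, $\nu(H(\omega_1,\omega_2))$ attains its minimum at exactly one pair, namely*

$$\omega_{1opt}=1-\frac{(\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}})^2}{4\mu_{\max}\mu_{\min}},\qquad \omega_{2opt}=1-\frac{4\mu_{\max}\mu_{\min}}{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2}.$$

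*At this pair the USSOR method is semi-convergent, and its convergence factor is*

$$\nu_*=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}.$$

*Proof.* Put $\alpha_*=4/(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2$. Then $0\le\nu_*<1$ and

$$\alpha_*\mu_{\min}=(1-\nu_*)^2,\qquad \alpha_*\mu_{\max}=(1+\nu_*)^2. \tag{9}$$

Suppose that $\nu(H)\le\nu_*$. All $\lambda_j,\lambda_j'$ then lie in the disc $|\lambda|\le\nu_*$, on which $1-\nu_*\le|1-\lambda|\le1+\nu_*$. By (8) and (9),

$$\alpha_*\mu_{\min}\le|1-\lambda_j|\,|1-\lambda_j'|=|\alpha|\mu_j\le\alpha_*\mu_{\max}. \tag{10}$$

Taking $j=r$ gives $|\alpha|\le\alpha_*$, so for $j=1$ the first inequality is an equality. The only point of the disc at distance $1-\nu_*$ from $1$ is $\nu_*$. Therefore $\lambda_1=\lambda_1'=\nu_*$, and (8) yields $(\alpha,\beta)=(\alpha_*,\nu_*^2)$.

Conversely, let $(\alpha,\beta)=(\alpha_*,\nu_*^2)$. Then $g_j(\lambda)=\lambda^2-t_j\lambda+\nu_*^2$, where $t_j=1+\nu_*^2-\alpha_*\mu_j$ lies in $[-2\nu_*,2\nu_*]$ by (9). The two roots are thus complex conjugates, possibly equal, with product $\nu_*^2$. Each has modulus $\nu_*$, and $0\le\beta\le\nu_*$. Hence $\nu(H)=\nu_*$, and Corollary 3.3 gives semi-convergence.

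So $(\alpha_*,\nu_*^2)$ is the unique minimizer. By (5) and (9), it corresponds to $1-\omega_2=\alpha_*\mu_{\max}\mu_{\min}$ and $1-\omega_1=\nu_*^2/(\alpha_*\mu_{\max}\mu_{\min})$, which is the stated pair. □

**Remark 3.5.** Theorem 3.4 contains [11, Theorem 3.7]. If $\mu_{\min}<\mu_{\max}$, the optimal pair lies in the region (6), so it is also the minimizer there. To see this, note that $\omega_{1opt}<1$, $\omega_{2opt}<1$ and $\tau=1-\nu_*^2>0$. The upper bound for $\tau$ in (6) is the positive root of $\mu_{\max}t^2/(1-\omega_2)+2t-4$, and at $t=\tau$ this polynomial equals

$$(1+\nu_*)^2+2(1-\nu_*^2)-4=-(1-\nu_*)^2<0.$$

If $\mu_{\min}=\mu_{\max}$, the formulas give $\omega_{1opt}=1$ and $\nu_*=0$. This pair is on the boundary of (6), and Theorem 3.4 covers it as well.

**Remark 3.6.** One could instead pass from (7) to the usual heavy-ball analysis, which computes the root radius separately in three parameter regions (see [6, Section 2.1]). In the proof above, the disc of radius $\nu_*$ is fixed in advance, and the single chain (10) gives both the lower bound and uniqueness. The value of $\nu(H)$ at a non-optimal pair is never computed, and the signs of $\alpha$ and $\beta$ play no role. This is why the range $\omega_1\ge1$, set aside in [11], costs nothing extra.

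## 4. Numerical examples

The following values are obtained exactly from (7). Experiments on large problems can be found in [11].

**Example 4.1.** Let $B=\operatorname{diag}(\tfrac12,1,0)$ and $Q=\operatorname{diag}(1,1,0)$, so that $\mu_{\min}=\tfrac14$ and $\mu_{\max}=1$. Table 1 compares the optimal pair, in the first row, with two pairs having $\omega_1\geq1$. At the optimum, $g_1$ and $g_2$ have double roots at the points of the disc $|\lambda|\le\frac13$ nearest to and farthest from $1$.

Table 1: Exact results for Example 4.1

| $(\omega_1,\omega_2)$ | $\alpha$ | $\beta$ | roots of $g_1$ | roots of $g_2$ | $\nu(H)$ |
|---|---|---|---|---|---|
| $(3/4,\ 5/9)$ | $16/9$ | $1/9$ | $1/3,\ 1/3$ | $-1/3,\ -1/3$ | $1/3$ |
| $(1,\ 3/8)$ | $8/5$ | $0$ | $3/5,\ 0$ | $-3/5,\ 0$ | $3/5$ |
| $(23/20,\ 1/21)$ | $48/35$ | $-1/7$ | $5/7,\ -1/5$ | $-5/7,\ 1/5$ | $5/7$ |

**Example 4.2.** For any $B$ as in Section 1, take $Q=2B^TB$. Every $\mu_j$ equals $\frac12$, and the optimal pair is $(1,\frac12)$. Here $\alpha=2$, $\beta=0$ and $g_j(\lambda)=\lambda^2$, so $\nu(H)=0$. By uniqueness, no pair with $\omega_1<1$ attains this value.
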